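# SPECTRAL ESTIMATION AND GAUSSIAN WHITE NOISE ARE INTERCHANGEABLE AT EVERY SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian sequence is known to be asymptotically equivalent to white noise when its spectral density has smoothness above 1/2, and this fails below 1/2. We show that the barrier disappears if one allows $o(n)$ additional observations and a change of the log-spectral density that is polynomially smaller than the estimation error. Explicit randomizations, the same for all smoothness classes, convert either observation into the other. They resolve the spectrum at every frequency scale coarser than $\log n/n$, and this scale is sharp in each direction. Consequently the minimax risks of the two problems are asymptotically equal, constants included, and adaptive estimators and confidence balls pass from one to the other.

## 1. Introduction.

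Ostrovsky and Sirota (2004) treat regression (R), density estimation (D) and the spectral density of a stationary Gaussian sequence (S) by one adaptive rule, and build confidence balls on it. In all three problems they find the risk governed by the same functional. This suggests a stronger kind of universality: a principle that carries *every* estimator and confidence set from one problem to another without loss of efficiency.

For smooth functions such a principle is Le Cam's asymptotic equivalence with Gaussian white noise. It was established for R in (Brown and Low, 1996) and for D in (Nussbaum, 1996). For S, where the observations are dependent, it was established non-constructively in (Golubev, Nussbaum and Zhou, 2010), building on (Grama and Nussbaum, 1998).

All these theorems require smoothness $\beta>1/2$, the condition that Ostrovsky and Sirota also impose in problem R. It cannot be dropped (Brown and Zhang, 1998; Ray and Schmidt-Hieber, 2018). In problem S, the spectral densities $1$ and $1+n^{-\beta}\cos\pi nx$ give the same law to $n$ observations, whereas white noise separates them if $\beta<1/2$.

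Yet individual risk constants can survive below 1/2, as Korostelev and Nussbaum (1999) showed for the uniform norm in problem D. Adaptive spectral estimators have been analysed one at a time, for instance in (Golubev, 1993), (Efromovich, 1998) and (Comte, 2001). In applications the logarithm of the multitaper estimate of (Thomson, 1982) is often treated as a signal in Gaussian noise (Walden, Percival and McCoy, 1998). We know of no general theorem that justifies this for rough spectra, whose covariances need not be summable.

**We prove that problem S and white noise can be converted into one another at every smoothness $\beta>0$. The conversion costs $o(n)$ observations and moves the parameter, within an asymptotically unchanged class, by an amount just above $(\log n/n)^\beta$. For Hölder classes with $\beta<1/2$, a displacement of smaller order is impossible in either direction, even with a constant multiple of the sample size.**

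The proof has three ingredients.

- The first is concentration in time and frequency, due to Slepian (1978); for non-asymptotic bounds see (Karnik, Romberg and Davenport, 2021). We derive the form we need from the window of Dolph (1946).
- The second replaces smoothness. The energy in a frequency band is exactly a chi-square variable times an *independent* random level, however rough the spectrum is inside the band.
- The third is an almost positive deconvolution between the log-chi-square and normal laws. Comparing location experiments by convolution is classical (Torgersen, 1991), and almost positive kernels are used for other reductions in (Lou, Bresler and Pananjady, 2025).

Measuring information by additional observations goes back to (Le Cam, 1974), and is also used by Golubev, Nussbaum and Zhou.

## 2. Problem statement. Notation. Conditions.

Functions on $[0,1]$ are extended evenly with period 2. The norm $\|\cdot\|_p$ refers to normalized Lebesgue measure on a period, and $\omega_p(g,t)=\sup_{|s|\le t}\|g(\cdot+s)-g\|_p$. Infima and suprema of functions are essential ones. For a given $d$, let $B_1,\dots,B_d$ be the partition of $[0,1]$ into equal intervals. A vector $h\in\mathbb R^d$ is identified with the corresponding step function.

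**S. The spectral problem.** One observes $X\sim N(0,T_n(f))$, where
$$T_n(f)_{st}=\int_0^1 f(x)\cos\pi(s-t)x\,dx,\qquad 1\le s,t\le n .$$
We put $g=\log f$ and denote this law by $S_n(g)$.

**W. White noise.** One observes $dY=g(x)\,dx+\sqrt{2/n}\,dB(x)$ on $[0,1]$, where $B$ is a Brownian motion and $n>0$ is real. The law is $W_n(g)$.

**R. Regression on a net.** One observes $y_i=h_i+\sqrt{2/m}\,\xi_i$, $i\le d$, with independent standard normal $\xi_i$. The law is $R_{d,m}(h)$. By sufficiency, $R_{d,m}(h)$ and $W_{dm}(h)$ can be obtained exactly from one another.

A *kernel* is a randomized transformation of the data that does not depend on the unknown parameter. We write $\|P-P'\|$ for the total variation distance, with values in $[0,1]$. For a random function $g^*$, the symbol $W_n(g^*)$ denotes the mixture in which $g^*$ is drawn first and the noise is independent of it. The same convention applies to $S_n$ and $R_{d,m}$.

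For $u\in\mathbb R^n$ put $\hat u(x)=\sum_t u_te^{i\pi tx}$. Then
$$u^\top T_n(f)v=\int_0^1 f\,\mathrm{Re}(\hat u\bar{\hat v})\,dx,\qquad \int_0^1|\hat u|^2=|u|^2,\qquad |\hat u|\le\sqrt n\,|u|. \tag{1}$$

Let $0<\beta<1$ and $1\le p\le\infty$. A seminorm $|\cdot|_*$, possibly infinite, satisfies *condition $(\beta,p)$* if
$$|g*\mu|_*\le|g|_*,\qquad \omega_p(g,t)\le C_*t^\beta|g|_*,\qquad |v|_*\le C_*\|v\|_p^{1-\beta}\|v'\|_p^{\beta} \tag{2}$$
for every $g$, every symmetric probability density $\mu$, every $t>0$ and every Lipschitz $v$. The parameter classes are
$$G=G(H,Q)=\{g:\ \|g\|_\infty\le H,\ |g|_*\le Q\},\qquad H,Q>0 .$$

**Example 1.** The Hölder seminorm $\sup|g(x)-g(y)|/|x-y|^\beta$ satisfies $(\beta,\infty)$. The Besov seminorms of $B^\beta_{p,q}$, defined through $\omega_p$, satisfy $(\beta,p)$.

**Example 2.** Let $c_j$ be the coefficients of $g$ in the system $\sqrt2\cos\pi jx$, $j\ge1$. The Sobolev seminorm $(\sum(\pi j)^{2\beta}c_j^2)^{1/2}$ satisfies $(\beta,2)$. So does $\sup_N N^\beta(\sum_{j\ge N}c_j^2)^{1/2}$, which corresponds to the classes $K(\theta)$ of Ostrovsky and Sirota with a power sequence $\theta$. For $\beta\le1/2$ these classes contain discontinuous functions.

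Positive constants $c,C$ may change from line to line. They are absolute in Theorem S.1 and Lemmas 1 and 2. Elsewhere they may depend on the class and on the other fixed parameters.

## 3. Formulation of the main results.

The first theorem is non-asymptotic and assumes no smoothness.

**Theorem S.1.** *Let $1\le d\le n$, $m=n/d$, $0<\varepsilon\le1/20$, and $\eta=Cn^3\exp(-c\varepsilon^3m)$.*

*(a) There is a kernel $K$ with the following property. For every integrable $f=e^g$ with $\inf f>0$, there is a random vector $h$ such that $\inf_{B_i}g\le h_i\le\sup_{B_i}g$ for all $i$ and*
$$\|KS_n(g)-R_{d,(1-8\varepsilon)m}(h)\|\le\eta\,\frac{\int_0^1f}{\inf f}.$$

*(b) Let $\psi_i\ge0$ be measurable functions with $\sum_{i\le d}\psi_i=1$, where $\psi_i$ vanishes on $[0,1]$ at distance more than $\varepsilon/d$ from $B_i$. There is a kernel $K'$ such that, for every $h\in\mathbb R^d$,*
$$\Big\|K'R_{d,(1+10\varepsilon)m}(h)-S_n\Big(\log\sum_ie^{h_i}\psi_i\Big)\Big\|\le\eta\,e^{\max h_i-\min h_i}.$$

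Part (a) allows arbitrary integrable poles, and hence long memory. For bounded step functions, take $\psi_i=1_{B_i}$. The theorem then compares S and W in Le Cam's sense, at the cost of $o(n)$ observations and with no change of parameter, whenever $d\log n=o(n)$.

The main result concerns smoothness classes.

**Theorem S.2.** *Let $b_n\to0$ and $nb_n/\log n\to\infty$. There are numbers $\varepsilon_n\to0$ and kernels $K_n,K_n'$, depending only on $n$ and $b_n$, with the following property.*

*Let $G(H,Q)$ be any class whose seminorm satisfies $(\beta,p)$. For every $g\in G$ there are a random function $g^*$ and a non-random function $g^{**}$ such that, for every $A>0$,*
$$\|K_nS_n(g)-W_{(1-\varepsilon_n)n}(g^*)\|=O(n^{-A}),$$
$$\|K_n'W_{(1+\varepsilon_n)n}(g)-S_n(g^{**})\|=O(n^{-A}).$$
*Both $\tilde g=g^*$ and $\tilde g=g^{**}$ satisfy*
$$\|\tilde g\|_\infty\le H,\qquad |\tilde g|_*\le|g|_*+o(1),\qquad \|\tilde g-g\|_p\le Cb_n^\beta. \tag{3}$$
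*All bounds are uniform in $g\in G$.*

For $b_n=\log^2n/n$, the displacement in (3) is polynomially smaller than the estimation rate $n^{-\beta/(2\beta+1)}$.

The next theorem shows that the scale $\log n/n$ belongs to the problem and not to the method.

**Theorem S.3.** *Fix $\lambda\ge1$. Let $(E_n,F_n)$ be either $(W_{\lambda n},S_n)$ or $(S_{\lceil\lambda n\rceil},W_n)$. Suppose that one of the following holds:*

*(i) $G$ is a Hölder class with $\beta<1/2$, and $r_n=o((\log n/n)^\beta)$;*

*(ii) $G$ consists of the step functions with $d$ steps and $\|g\|_\infty\le H$, where $d\log n/n\to\infty$, and $r_n=0$.*

*Then, for any kernels $K_n$,*
$$\sup_{g\in G}\ \inf_{g^*}\|K_nE_n(g)-F_n(g^*)\|\to1,$$
*where the infimum is over all random functions with $\|g^*-g\|_\infty\le r_n$.*

Finally, let $1\le r\le p$ and $1\le q<\infty$. Let the loss $\ell(\hat g,g)$ be either $\|\hat g-g\|_r$ or $\|e^{\hat g}-e^g\|_r$. Denote by $V_S(n)$ and $V_W(n)$ the minimax risks
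$$\inf_{\hat g}\ \sup_{g\in G}\ (\mathbf E\,\ell(\hat g,g)^q)^{1/q}$$
in problems S and W. Estimators may be randomized.

**Theorem S.4.** *For every class $G$ satisfying $(\beta,p)$ and every such loss,*
$$\lim_{n\to\infty}V_S(n)/V_W(n)=1 .$$

This holds even when the white noise constant is not known explicitly. When it is known, it carries over. By (A5) below, for every $0<\beta<1$ the minimax risks in problem S on Sobolev and Hölder classes are, respectively,
$$\inf_{\hat g}\sup_{G}\mathbf E\|\hat g-g\|_2^2\sim\big((2\beta+1)Q^2\big)^{\frac1{2\beta+1}}\Big(\frac{2\beta}{\pi(\beta+1)n}\Big)^{\frac{2\beta}{2\beta+1}}, \tag{4}$$
$$\inf_{\hat g}\sup_{G}\mathbf E\|\hat g-g\|_\infty\sim Q^{\frac1{2\beta+1}}\Big(\frac{(\beta+1)\log n}{\beta^2n}\Big)^{\frac{\beta}{2\beta+1}}. \tag{5}$$
Since $K_n$ does not depend on the class, adaptive estimators remain adaptive after the transfer.

## 4. Auxiliary results.

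We use the following known facts.

**(A1)** If $\Sigma_0$ has smallest eigenvalue $\lambda_0>0$, then
$$\|N(0,\Sigma_0)-N(0,\Sigma_1)\|\le C\|\Sigma_0-\Sigma_1\|_{HS}/\lambda_0,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. This follows from Pinsker's inequality.

**(A2)** (Laurent and Massart, 2000.) If $\zeta\sim N(0,I_k)$ and $M$ is nonnegative definite, then for $t>0$
$$\mathbf P(\zeta^\top M\zeta>2\,\mathrm{tr}M+3t\|M\|)\le e^{-t},\qquad \mathbf P(|\zeta|^2<k-2\sqrt{kt})\le e^{-t}.$$

**(A3)** (DeVore and Lorentz, 1993.) If $\bar f$ is the step function of the averages of $f$ over the $B_i$, then $\|f-\bar f\|_p\le C\omega_p(f,1/d)$. If $\omega_p(g,t)\le Ct^\beta$ for all $t$, and $\beta>1/p$, then $\omega_\infty(g,t)\le C't^{\beta-1/p}$.

**(A4)** Let $a\ge2$. The variable $\log(\chi^2_{2a}/2a)$ has cumulant function
$$\Psi_a(z)=\log\Gamma(a+z)-\log\Gamma(a)-z\log a .$$
It satisfies $|\Psi_a'(0)|\le1/a$ and
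$$|\Psi_a''(z)-1/a|\le C(1+|z|)/a^2,\qquad |z|\le a/2,$$
$$|e^{\Psi_a(it)}|^2=\prod_{j\ge0}\Big(1+\frac{t^2}{(a+j)^2}\Big)^{-1}\le\Big(1+\frac{t^2}{4a^2}\Big)^{-a}.$$
The variable exceeds $1/2$ in modulus with probability at most $2e^{-ca}$. The same bounds hold for the law $N(0,1/a)$.

**(A5)** In problem W, relation (4) is the theorem of Pinsker (1980), and (5) is the theorem of Korostelev (1993) and Donoho (1994). The least favourable priors in these theorems concentrate on uniformly small functions, so the constraint $\|g\|_\infty\le H$ has no effect on them.

By the third inequality in (2), every class $G$ contains all sums of $N$ disjoint Lipschitz bumps of width $1/N$, height $cN^{-\beta}$ and arbitrary signs. Assouad's lemma (Tsybakov, 2009) therefore gives $V_W(n)\ge cn^{-\beta/(2\beta+1)}$.

## 5. Proofs.

**Lemma 1.** *Let $m=n/d$, $\varepsilon\le1/20$, $\varepsilon m\ge6$, and $\delta=4n\exp(-\pi\varepsilon^2m)$. For each $B=B_i$ there are subspaces $U,U'\subset\mathbb R^n$ such that:*

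*(a) $\dim U\ge(1-7\varepsilon)m$, and $|\hat u(x)|\le\delta|u|$ for $u\in U$ and $x\in[0,1]\setminus B$;*

*(b) $\operatorname{codim}U'\le(1+8\varepsilon)m$, and $|\hat u(x)|\le\delta|u|$ for $u\in U'$ and $x$ within distance $\varepsilon/d$ of $B$.*

**Proof.** Put $\gamma=\varepsilon/d$ and $j=\lceil\varepsilon n\rceil$. Let $P_{2j}$ be the Chebyshev polynomial of degree $2j$. The formula
$$\hat\kappa(x)=\frac{P_{2j}\big(\cos(\pi x/2)/\cos(\pi\gamma/2)\big)}{P_{2j}\big(1/\cos(\pi\gamma/2)\big)}$$
defines a real sequence $\kappa$, supported in $[-j,j]$, with sum 1. Since $\operatorname{arcosh}(1/\cos y)\ge y$ on $[0,\pi/2)$, we have $|\hat\kappa(x)|\le2e^{-\pi j\gamma}$ for $\gamma\le|x|\le1$.

Hence, for an interval $I$ of at most $2n$ integers, the window $w=1_I*\kappa$ satisfies
$$|\hat w(x)|\le\delta\qquad\text{if }\operatorname{dist}(x,2\mathbb Z)\ge\gamma. \tag{6}$$

(a) Take $I=[j+1,n-j]$. Then $w$ is supported in $[1,n]$ and equals 1 on $N=n-4j$ consecutive integers. Let $\Omega$ be the set of points $2l/N\in B$, $l\in\mathbb Z$, at distance at least $\gamma$ from the ends of $B$. Let $U$ consist of the real vectors
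$$u_t=w_t\sum_{y\in\Omega\cup-\Omega}a_ye^{-i\pi yt},\qquad a_{-y}=\bar a_y .$$
Orthogonality on those $N$ integers gives $|u|^2\ge N\sum|a_y|^2\ge(\sum|a_y|)^2$. In particular,
$$\dim U=2\,\#\Omega\ge(1-2\varepsilon)N/d-2\ge(1-6\varepsilon)m-6\ge(1-7\varepsilon)m .$$
Now $\hat u(x)=\sum_y a_y\hat w(x-y)$. For $x\in[0,1]\setminus B$, bound (6) applies to every term.

(b) Take $I=[1-j,n+j]$ and $N=n+2j$. Then $w=1$ on $[1,n]$, and $w=0$ on all nonzero translates of $[1,n]$ by multiples of $N$. So each $u\in\mathbb R^n$ equals $w$ times the $N$-periodic extension of $u$ padded by zeros. This gives
$$\hat u(x)=\frac1N\sum_y\hat u(y)\hat w(x-y),$$
where $y$ runs over the $N$ points $2l/N$ modulo 2.

Define $U'$ by requiring $\hat u(y)=0$ for all such $y$ within distance $2\gamma$ of $B\cup-B$. This set of points is symmetric, and $\hat u(-y)=\overline{\hat u(y)}$. The number of real constraints is therefore at most
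$$(1+4\varepsilon)N/d+2\le(1+8\varepsilon)m .$$
Bound (6) applies to all remaining terms, and $N^{-1}\sum_y|\hat u(y)|\le|u|$ by Parseval's identity. ∎

Let $l_k$ be the density of $\log(\chi_k^2/k)$, and $\phi_k$ the density of $N(0,2/k)$.

**Lemma 2.** *Let $k\ge1$, $0<\varepsilon\le1$ and $k'=(1+\varepsilon)k$. Let $(p_1,p_2)$ be $(l_{k'},\phi_k)$ or $(\phi_{k'},l_k)$. There is a probability density $\nu$ such that*
$$\int|p_1*\nu-p_2|\le C\sqrt k\,\exp(-c\varepsilon^3k).$$

**Proof.** We may assume that the right side is small, so that $\varepsilon^3k$ exceeds a large absolute constant. Put $a=k/2$.

Write the cumulant function of $p_2$ minus that of $p_1$ as $\mu z+\Phi(z)$, with $\Phi(0)=\Phi'(0)=0$. Then $|\mu|\le1/a$. Set
$$v=\frac{\varepsilon}{(1+\varepsilon)a},\qquad t_0=c_0\varepsilon a,\qquad L=vt_0^2,\qquad x_0=\frac{vt_0}{10}.$$
Here $L\asymp\varepsilon^3k$. By (A4), if $c_0$ is a sufficiently small absolute constant, then
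$$|\Phi''(z)-v|\le v/100,\qquad |z|\le2t_0. \tag{7}$$
Consider the real function
$$J(x)=\frac1{2\pi}\int_{-t_0}^{t_0}e^{\Phi(it)-itx}\,dt .$$
We show that $J$ is positive on $[-x_0,x_0]$ and small outside this interval. Put $D(z)=\Phi(z)-zx$. By (7), for real $s,t$ with $|s+it|\le2t_0$,
$$\mathrm{Re}\,D(s+it)\le-sx+0.505\,vs^2-0.495\,vt^2. \tag{8}$$

*Positivity.* Let $|x|\le x_0$. By (7), there is a real $s$ with $\Phi'(s)=x$ and $|s|\le t_0/9$, and $D(s)\ge-0.02L$. Move the contour to the segment $[s-it_0,s+it_0]$.

By (8), the two horizontal sides contribute at most
$$t_0e^{-0.47L}=v^{-1/2}\sqrt L\,e^{-0.47L}$$
in modulus to $2\pi J(x)$. On the vertical side,
$$D(s+it)=D(s)-\tfrac12vt^2(1+\theta(t)),\qquad |\theta(t)|\le0.01 .$$
For $y\ge0$ and $|\theta|\le0.01$ we have $|e^{-y(1+\theta)}-e^{-y}|\le e^{-0.99y}-e^{-y}$. For large $L$, the vertical side therefore contributes at least $\frac12\sqrt{2\pi/v}\,e^{-0.02L}$. Hence $J(x)>0$.

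*Tails.* Let $|x|>x_0$, and move the contour to $s=\operatorname{sign}(x)\,t_0/10$. By (8),
$$|J(x)|\le t_0\exp(-t_0|x|/10+0.00505L)+|x|^{-1}e^{-0.48L}.$$
Since $t_0x_0=L/10$, it follows that
$$\int_{|x|>x_0}J^2\le Ct_0e^{-cL}. \tag{9}$$

*Conclusion.* Put $\nu_0(x)=J(x-\mu)1_{\{|x-\mu|\le x_0\}}\ge0$. The Fourier transform of $p_1*J(\cdot-\mu)$ equals that of $p_2$ on $[-t_0,t_0]$, and vanishes elsewhere. Plancherel's identity, (9) and (A4) give
$$\int(p_1*\nu_0-p_2)^2\le Ct_0e^{-cL}+C\int_{|t|>t_0}\Big(1+\frac{t^2}{4a^2}\Big)^{-a}dt\le Cae^{-cL}.$$
Let $M=\int\nu_0$. The support of $\nu_0$ lies in $[-1/2,1/2]$. So, by (A4), the functions $p_1*\nu_0$ and $p_2$ have total mass at most $2(M+1)e^{-ca}$ outside $[-1,1]$. Applying the Cauchy–Schwarz inequality on $[-1,1]$, we get
$$|M-1|\le\int|p_1*\nu_0-p_2|\le C\sqrt a\,e^{-cL}+2(M+1)e^{-ca}.$$
Thus $M\le2$, and $\nu=\nu_0/M$ has the required property. ∎

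**Proof of Theorem S.1.** We may assume $\eta<1$. With suitable constants in $\eta$, Lemma 1 then applies and $\delta\le1$.

(a) Let $k=\lceil(1-7\varepsilon)m\rceil$. Let $U_i$ be an $n\times k$ matrix whose columns are orthonormal vectors in the subspace $U$ of Lemma 1 for $B_i$. Put $Z_i=U_i^\top X$.

Let $\bar f_i$ be the average of $f$ over $B_i$. Let $f_i$ equal $f$ on $B_i$ and $\bar f_i$ elsewhere, and put $\Sigma_i=U_i^\top T_n(f_i)U_i$.

By (1) and Lemma 1, the entries of $\operatorname{Cov}(Z_i,Z_j)$, $i\ne j$, are at most $\delta\sqrt n\int f$ in modulus. The entries of $\operatorname{Cov}Z_i-\Sigma_i$ are at most $\delta^2(1+d)\int f$. The eigenvalues of $\Sigma_i$ lie between $\inf_{B_i}f$ and $\sup_{B_i}f$, and $dk\le n$.

By (A1), at a cost of $Cn^2\delta\int f/\inf f$ in total variation, we may therefore replace the $Z_i$ by $\Sigma_i^{1/2}\zeta_i$, with independent $\zeta_i\sim N(0,I_k)$. Then
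$$|Z_i|^2=e^{h_i}|\zeta_i|^2,\qquad e^{h_i}:=\frac{\zeta_i^\top\Sigma_i\zeta_i}{|\zeta_i|^2}. \tag{10}$$
The variable $h_i$ lies in the required interval. It depends only on the direction of $\zeta_i$, so it is independent of $|\zeta_i|^2\sim\chi_k^2$. Thus $\log(|Z_i|^2/k)$ equals $h_i$ plus an independent error with density $l_k$.

The ratio of $k$ to $(1-8\varepsilon)m$ lies in $[1+\varepsilon,2]$. The kernel $K$ outputs the numbers $\log(|Z_i|^2/k)$, each with added independent noise of density $\nu$ from Lemma 2. Summing the $d$ errors proves (a).

(b) Let $k=\lfloor(1+8\varepsilon)m\rfloor$. The ratio of $(1+10\varepsilon)m$ to $k$ lies in $[1+\varepsilon,2]$. Adding the noise of Lemma 2 turns $y_i$ into $h_i+\log(\chi_k^2/k)$, up to the error of that lemma. Exponentiate, multiply by $k$, take the square root, and multiply by an independent uniform unit vector in $\mathbb R^k$. This gives independent vectors $Z_i\sim N(0,e^{h_i}I_k)$.

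On the subspace $U'$ of Lemma 1 we have $u^\top T_n(\psi_i)u\le\delta^2|u|^2$. By the minimax principle, at most $k$ eigenvalues of $T_n(\psi_i)$ exceed $\delta^2$. Hence there is an $n\times k$ matrix $M_i$ with
$$\|T_n(\psi_i)-M_iM_i^\top\|\le\delta^2 .$$
The kernel $K'$ outputs $\sum_iM_iZ_i$. Its covariance differs from $T_n(\sum e^{h_i}\psi_i)$ by at most $d\delta^2e^{\max h_i}$ in operator norm. The latter matrix has smallest eigenvalue at least $e^{\min h_i}$. Now apply (A1). ∎

When $p<\infty$, the oscillation of $g$ on the cells need not be small. The next lemma shows that $h$ is nevertheless close to $g$.

**Lemma 3.** *Let $g\in G$, where the seminorm satisfies $(\beta,p)$. With probability at least $1-(d+1)e^{-cm}$, the vector (10) satisfies $\|h-g\|_p\le Cd^{-\beta}$.*

**Proof.** For $p=\infty$ this holds surely. Let $p<\infty$, and put
$$v_i=|f-\bar f_i|^p1_{B_i},\qquad A_i=U_i^\top T_n(v_i)U_i .$$
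We have $e^{h_i}=\int_0^1 f_i|\hat u_i|^2$ for the unit vector $u_i=U_i\zeta_i/|\zeta_i|$. By Jensen's inequality,
$$|e^{h_i}-\bar f_i|^p\le\zeta_i^\top A_i\zeta_i/|\zeta_i|^2 .$$
Moreover, $\operatorname{tr}A_i\le n\int_0^1v_i$ and $\|A_i\|\le\omega_\infty(f,1/d)^p$.

Apply (A2) with $t=m$ to the block-diagonal matrix formed by the $A_i$, and apply its second part to each $\zeta_i$. With the stated probability, $|\zeta_i|^2\ge m/2$ for all $i$, and
$$\|e^h-\bar f\|_p^p\le4\|f-\bar f\|_p^p+6d^{-1}\omega_\infty(f,1/d)^p .$$
On the ranges in question, the exponential and the logarithm are Lipschitz. So the first term is $O(d^{-\beta p})$ by (A3) and (2). The second is $O(d^{-\beta p})$ by boundedness if $\beta p\le1$, and by (A3) if $\beta p>1$. The triangle inequality finishes the proof. ∎

**Proof of Theorem S.2.** Write $b=b_n$. For large $n$ put
$$M=(nb/\log n)^{1/2},\qquad d=\lceil M/b\rceil,\qquad \varepsilon=1/\log M,\qquad \varepsilon_n=10\varepsilon .$$
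Then $M\to\infty$, $bd\ge M$ and $m\sim M\log n$. Thus $\varepsilon^3m/\log n\to\infty$, and the errors in Theorem S.1 and Lemma 3 are $O(n^{-A})$ for every $A$.

Let $\Lambda$ be convolution with the uniform density on $[-b,b]$. It multiplies the cosine coefficients by numbers $\lambda_j\in[-1,1]$. Apply it to a white noise observation, and add to the $j$-th coefficient independent normal noise whose variance is $1-\lambda_j^2$ times the original noise variance. This turns $W_{n'}(u)$ into $W_{n'}(\Lambda u)$ exactly, for any $n'$ and $u$. We also have
$$\|\Lambda u\|_p\le\|u\|_p,\qquad \|(\Lambda u)'\|_p\le\frac{\omega_p(u,2b)}{2b}\le\frac{\|u\|_p}{b}. \tag{11}$$

*From S to W.* Theorem S.1(a) produces $W_{(1-8\varepsilon)n}(h)$. Add noise to reach the level $(1-\varepsilon_n)n$, and apply $\Lambda$ as above. The drift becomes
$$g^*=\Lambda h=\Lambda g+\Lambda(h-g),$$
and $\|g^*\|_\infty\le H$. On the event of Lemma 3, relations (2) and (11) give
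$$|g^*|_*\le|g|_*+Cb^{-\beta}\|h-g\|_p\le|g|_*+CM^{-\beta},$$
$$\|g^*-g\|_p\le\omega_p(g,b)+\|h-g\|_p\le Cb^\beta .$$
Outside this event, redefine $g^*=g$. This changes the mixture by $O(n^{-A})$.

*From W to S.* Apply $\Lambda$ first, which gives the drift $u=\Lambda g$. Averaging over the cells yields $R_{d,(1+10\varepsilon)m}(h)$, where $h_i$ is the average of $u$ over $B_i$.

Use Theorem S.1(b) with $\psi_i$ equal to the convolution of $1_{B_i}$ with the uniform density on $[-\varepsilon/d,\varepsilon/d]$. The resulting parameter is
$$g^{**}=\log\sum_ie^{h_i}\psi_i,$$
and $\|g^{**}\|_\infty\le H$.

Put $\Delta(x)=\int_{|y-x|\le2/d}|u'(y)|\,dy$. At each $x$, at most two adjacent $\psi_i$ are nonzero. The corresponding $h_i$ are values of $u$ at points within $2/d$ of $x$. Also $|\psi_i'|\le d/\varepsilon$. Therefore
$$|g^{**}-u|\le\Delta,\qquad |(g^{**})'|\le C(d/\varepsilon)\Delta .$$
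By (2) and (11), $\|u'\|_p\le Cb^{\beta-1}$, and so $\|\Delta\|_p\le Cb^{\beta-1}/d$. The third inequality in (2) now gives
$$|g^{**}-u|_*\le C\Big(\frac{b^{\beta-1}}{d}\Big)^{1-\beta}\Big(\frac{b^{\beta-1}}{\varepsilon}\Big)^{\beta}\le CM^{\beta-1}\log M\to0 .$$
Finally, $|u|_*\le|g|_*$ and $\|u-g\|_p\le Cb^\beta$. This proves (3). ∎

**Remark 1.** Let $\beta>1/2$, $p\ge2$ and $b_n=\log^2n/n$. Then $\sqrt n\|\tilde g-g\|_2\to0$. In W, this allows us to replace $\tilde g$ by $g$ at a cost $o(1)$ in total variation. The same is true in S, by (A1) and the inequality $\|T_n(v)\|_{HS}\le\sqrt n\|v\|_2$. The same kernels therefore serve all higher smoothness classes, with no displacement.

**Remark 2.** White noise splits exactly into two independent observations with half the information each, and the map $g\mapsto g^{**}$ is non-random. Hence one trajectory of length $n$ can be converted into two trajectories of length $(1/2-o(1))n$. Up to an error $O(n^{-A})$, they are independent given their common spectral density, whose logarithm satisfies (3). No mixing condition is needed.

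**Proof of Theorem S.3.** We construct a selection problem that can be solved from $F_n$ but not from $E_n$.

*The parameters.* In case (i), choose $m\to\infty$ with $m=o(\log n)$ and $r_n=o((m/n)^\beta)$. Put $a=c(m/n)^\beta$. In case (ii), choose $m\to\infty$ with $m=o(\log n)$ and $m\ge n/d$. Put $\beta=1/4$ and $a=n^{-1/4}$.

Fix $0<\alpha<1/2-\beta$. Let $x_1,\dots,x_N$ be equally spaced points of $[1/4,3/4]$, with $N=\lfloor n^{1-\alpha}\rfloor$. Choose functions $0\le e_i\le1$ that equal 1 within $m/n$ of $x_i$ and vanish beyond $2m/n$. They are trapezoids in case (i), and indicators of unions of cells in case (ii). For small $c$ and large $n$, all the functions
$$g_s=a\sum_is_ie_i,\qquad s\in\{-1,1\}^N,$$
belong to $G$. Give $s$ the uniform distribution.

Put $z=\alpha\log n$, and let $\bar\Phi$ be the standard normal tail function. We use the relation
$$\bar\Phi(y-t)/\bar\Phi(y)=1+(1+o(1))\,yt,\qquad y\to\infty,\quad yt\to0 .$$

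*What can be done in $F_n$.* Condition on $g^*$, where $\|g^*-g_s\|_\infty\le r_n=o(a)$.

Suppose first that $F_n=S_n$. Take a nonzero $w\in C_c^\infty(0,1)$, and let $u_i$ be the unit vector proportional to $(w(t/n)\cos\pi x_it)_{t\le n}$. Summation by parts gives, for every $A$,
$$|\hat u_i(x)|\le C_A\sqrt n\,(1+n|x-x_i|)^{-A},\qquad x\in[0,1].$$
By (1), the variables $Z_i=u_i^\top X$ have variances $1+s_ia(1+o(1))$, and their mutual covariances are smaller than any power of $n$. By (A1) we may treat them as independent. Select the set $I=\{i:Z_i^2>z\}$, and put
$$\sigma=1,\qquad p_0=2\bar\Phi(\sqrt z),\qquad \tau=az/2 .$$

Suppose now that $F_n=W_n$. Let $Z_i$ be the integral of $dY$ over $|x-x_i|\le m/n$, scaled to have variance 1. The $Z_i$ are independent, with means $s_ia\sqrt m(1+o(1))$. Select $I=\{i:Z_i<-\sqrt z\}$, and put
$$\sigma=-1,\qquad p_0=\bar\Phi(\sqrt z),\qquad \tau=a\sqrt{mz} .$$

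In both cases, uniformly in $i$, $s$ and $g^*$,
$$\mathbf P(i\in I)=p_0\big(1+\sigma s_i\tau(1+o(1))\big).$$
Also $\tau\to0$ and $p_0\ge n^{-\alpha}$, so $Np_0\tau^2\ge cn^{1-2\alpha-2\beta}\to\infty$. Consider the event
$$\#I\le2Np_0,\qquad \sigma\sum_{i\in I}s_i\ge Np_0\tau/2. \tag{12}$$
Both sums in (12) have variance at most $2Np_0$. By Chebyshev's inequality, the probability of (12) tends to 1, uniformly in $g^*$ and in all $s$ with $|\sum s_i|\le\sqrt N\log n$. These $s$ have total probability tending to 1.

*What cannot be done in $E_n$.* Let $\mathcal Y$ denote the observation in $E_n$. We claim that, with probability tending to 1,
$$\sigma\,\mathbf E[s_i\mid\mathcal Y,s_1,\dots,s_{i-1}]\le\tau'\quad\text{for all }i,\qquad\text{where }\tau'=o(\tau). \tag{13}$$

If $E_n=W_{\lambda n}$, then $\sigma=1$ and the signs are independent given $\mathcal Y$. Given $s$, the log-likelihood ratio for $s_i$ is normal, with mean and variance $O(a^2m)$. So (13) holds with $\tau'=Ca\sqrt{m\log n}=o(a\log n)$.

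If $E_n=S_{\lceil\lambda n\rceil}$, then $\sigma=-1$. Fix all signs except $s_i$, and let $T_+$ and $T_-$ be the covariance matrices for $s_i=\pm1$. Since $T_+-T_-$ is nonnegative definite, the corresponding densities satisfy, at every point,
$$\log\frac{p_-}{p_+}\le\frac12\log\frac{\det T_+}{\det T_-}\le\frac12\operatorname{tr}T_-^{-1}(T_+-T_-)\le Cam .$$
Thus $\mathbf E[s_i\mid\mathcal Y,(s_j)_{j\ne i}]\ge-Cam$. Averaging over the later signs gives (13) with $\tau'=Cam=o(a\sqrt{m\log n})$.

Now let $I$ be any set computed from $\mathcal Y$ and independent randomness. Given these, the sum
$$\sum_{i\in I}\big(s_i-\mathbf E[s_i\mid\mathcal Y,s_1,\dots,s_{i-1}]\big)$$
is a sum of martingale differences, with variance at most $\#I$. On the event $\#I\le2Np_0$ we therefore have
$$\sigma\sum_{i\in I}s_i\le2Np_0\tau'+O_P(\sqrt{Np_0}),$$
and the right side is $o_P(Np_0\tau)$.

So the probability of (12) under $K_nE_n(g_s)$, averaged over $s$, tends to 0. For some $s=s(n)$, event (12) then has probability tending to 0 under $K_nE_n(g_s)$, and tending to 1 under every admissible $F_n(g^*)$. ∎

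**Proof of Theorem S.4.** Truncating an estimator to $[-H,H]$ does not increase the loss, so we may assume that losses are bounded. Use Theorem S.2 with $b_n=\log^2n/n$.

Let $t=t_n\downarrow1$ so slowly that $t^{-2}\le1-\varepsilon_n$, $t^2\ge1+\varepsilon_n$, and the term $o(1)$ in (3) is at most $Q(1-1/t)$. We use two elementary facts. Dividing an observation from $W_{n'}(g)$ by $t$ gives $W_{t^2n'}(g/t)$. For functions bounded by $H$,
$$\ell(tg_1,tg_2)\le(1+o(1))\,\ell(g_1,g_2).$$

Start from $S_n(g)$ with $g\in G$. Apply $K_n$, add noise to reach $W_{n/t^2}(g^*)$, and divide by $t$. We obtain $W_n(g^*/t)$, and $g^*/t\in G$. Apply a nearly minimax white noise estimator and multiply it by $t$. Conditioning on $g^*$ and using (3), we get
$$V_S(n)\le(1+o(1))V_W(n)+Cb_n^\beta .$$

Conversely, start from $W_n(g)$ with $g\in G$. Divide by $t$, add noise to reach $W_{(1+\varepsilon_n)n}(g/t)$, and apply $K_n'$. We obtain $S_n((g/t)^{**})$, and $(g/t)^{**}\in G$. Apply a nearly minimax spectral estimator and multiply it by $t$. This gives
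$$V_W(n)\le(1+o(1))V_S(n)+Cb_n^\beta .$$

In both inequalities the errors $O(n^{-A})$ are absorbed in the last term. By (A5), $b_n^\beta=o(V_W(n))$. ∎

## 6. Adaptive confidence intervals.

Theorem S.2 also transfers confidence sets. Suppose that a ball with centre $\hat g$ and radius $\hat r$ in $L_p$ has coverage $1-\alpha$ in problem W, uniformly on $G(H,2Q)$. Compute it from $K_nX$, and enlarge its radius by $Cb_n^\beta$. By (3), the new ball has coverage $1-\alpha-O(n^{-A})$ in problem S, uniformly on $G(H,Q)$. Bounds on $\hat r$ over smoother classes transfer in the same way.

This determines the range of adaptation in problem S, with no regularity condition on the tail of the Fourier series.

Let $G_\beta$ be the Sobolev class $G(H,Q)$ of Example 2. Fix $0<\beta_0<\beta_1<1$ and $0<\alpha<1/2$. Call an $L_2$-ball *adaptive* if it has two properties:

- its coverage is at least $1-\alpha-o(1)$, uniformly on $G_{\beta_0}$;
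- for each $\beta\in[\beta_0,\beta_1]$, its radius is $O_P(n^{-\beta/(2\beta+1)})$, uniformly on $G_\beta$.

Two facts about problem W are needed. First, adaptive balls exist if $\beta_1\le2\beta_0$ (Robins and van der Vaart, 2006; Cai and Low, 2006). Second, let $\rho_n=o(n^{-2\beta_0/(4\beta_0+1)})$. Then the sums of bumps with random signs give random functions $g_n\in G_{\beta_0}$ with $\|g_n\|_2\ge\rho_n$ and $\|W_n(g_n)-W_n(0)\|\to0$ (Ingster and Suslina, 2003).

**Theorem c.i.** *In problem S, an adaptive ball exists if*
$$\beta_1\le2\beta_0\quad\text{and}\quad\frac{\beta_1}{2\beta_1+1}<\beta_0 .$$
*It does not exist if $\beta_1>2\beta_0$ or if $\beta_1/(2\beta_1+1)>\beta_0$.*

**Proof.** Take $b_n=\log^2n/n$. Under the first pair of conditions, $b_n^{\beta_0}=o(n^{-\beta_1/(2\beta_1+1)})$. So the transferred white noise ball is adaptive.

For the converse, suppose that there are random $g_n\in G_{\beta_0}$ with $\|g_n\|_2\ge\rho_n$ and $\|S_n(g_n)-S_n(0)\|\to0$. Under $g=0$, an adaptive ball then contains both 0 and a function of norm at least $\rho_n$, with probability at least $1-2\alpha-o(1)$. This is impossible if $\rho_nn^{\beta_1/(2\beta_1+1)}\to\infty$.

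If $\beta_1/(2\beta_1+1)>\beta_0$, take
$$g_n=\log(1+cn^{-\beta_0}\cos\pi nx).$$
For small $c$ this function belongs to $G_{\beta_0}$, by (2). Its norm is of order $n^{-\beta_0}$, and $T_n(e^{g_n})$ is the identity matrix. This case includes $\beta_1>2\beta_0$ when $\beta_0\le1/4$.

It remains to treat $\beta_1>2\beta_0$ with $\beta_0>1/4$. Choose $\rho_n=o(n^{-2\beta_0/(4\beta_0+1)})$ of larger order than both $b_n^{\beta_0}$ and $n^{-\beta_1/(2\beta_1+1)}$. Take the white noise alternatives $g_n$ for $W_{2n}$, with $Q/2$ in place of $Q$. Add noise to reach the level $(1+\varepsilon_n)n$, and apply $K_n'$. Since $0^{**}=0$, we get $\|S_n(g_n^{**})-S_n(0)\|\to0$. By (3), $g_n^{**}\in G_{\beta_0}$ and $\|g_n^{**}\|_2\ge\rho_n/2$ for large $n$. ∎

Thus for $\beta_0>1/4$ the spectral problem has exactly the white noise range $\beta_1\le2\beta_0$. For $\beta_0<1/4$ the range is narrower and ends at $\beta_0/(1-2\beta_0)$. After truncating the centre to $[-H,H]$, a ball for $g$ gives a ball for the spectral density $f$ itself, with the radius multiplied by $e^H$.

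Two boundary cases remain undecided: displacements of exact order $(\log n/n)^\beta$ in Theorems S.2 and S.3, and the equality $\beta_1/(2\beta_1+1)=\beta_0$ in Theorem c.i. Gaussianity of the sequence is used throughout.

## References

Brown L.D., Low M.G. Asymptotic equivalence of nonparametric regression and white noise. *Ann. Statist.*, 1996, v. 24, 2384–2398.

Brown L.D., Zhang C.-H. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998, v. 26, 279–287.

Cai T.T., Low M.G. Adaptive confidence balls. *Ann. Statist.*, 2006, v. 34, 202–228.

Comte F. Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli*, 2001, v. 7, 267–298.

DeVore R.A., Lorentz G.G. *Constructive Approximation.* Springer, 1993.

Dolph C.L. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE*, 1946, v. 34, 335–348.

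Donoho D.L. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, 1994, v. 99, 145–170.

Efromovich S. Data-driven efficient estimation of the spectral density. *J. Amer. Statist. Assoc.*, 1998, v. 93, 762–769.

Golubev G.K. Nonparametric estimation of smooth spectral densities of Gaussian stationary sequences. *Theory Probab. Appl.*, 1993, v. 38.

Golubev G.K., Nussbaum M., Zhou H.H. Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.*, 2010, v. 38, 181–214.

Grama I., Nussbaum M. Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields*, 1998, v. 111, 167–214.

Ingster Yu.I., Suslina I.A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

Karnik S., Romberg J., Davenport M.A. Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. *Appl. Comput. Harmon. Anal.*, 2021, v. 55, 97–128.

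Korostelev A.P. An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.*, 1993, v. 38, 737–743.

Korostelev A., Nussbaum M. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli*, 1999, v. 5, 1099–1118.

Laurent B., Massart P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000, v. 28, 1302–1338.

Le Cam L. On the information contained in additional observations. *Ann. Statist.*, 1974, v. 2, 630–649.

Lou M., Bresler G., Pananjady A. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025.

Nussbaum M. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996, v. 24, 2399–2430.

Ostrovsky E., Sirota L. Universal adaptive estimations and confidence intervals in the nonparametric statistics. arXiv preprint, June 2004.

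Pinsker M.S. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 1980, v. 16, 120–133.

Ray K., Schmidt-Hieber J. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Math. Stat. Learn.*, 2018, v. 1, 101–170.

Robins J., van der Vaart A. Adaptive nonparametric confidence sets. *Ann. Statist.*, 2006, v. 34, 229–253.

Slepian D. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell System Tech. J.*, 1978, v. 57, 1371–1430.

Thomson D.J. Spectrum estimation and harmonic analysis. *Proc. IEEE*, 1982, v. 70, 1055–1096.

Torgersen E. *Comparison of Statistical Experiments.* Cambridge University Press, 1991.

Tsybakov A.B. *Introduction to Nonparametric Estimation.* Springer, 2009.

Walden A.T., Percival D.B., McCoy E.J. Spectrum estimation by wavelet thresholding of multitaper estimators. *IEEE Trans. Signal Process.*, 1998, v. 46, 3153–3165.
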